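# Asymptotic Gaussianization of Wavelet Coefficients by Small Added Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A signal is sampled at $N$ points with independent errors whose distribution is known and has at most stretched-exponential tails. For compactly supported wavelets, we prove that all empirical coefficients outside the $O(\ln\ln N)$ finest levels can be converted into observations in Gaussian white noise. The total variation error is below any prescribed power of $1/N$. The conversion consists in adding an independent random vector. It multiplies the noise variance by $1+o(1)$ and requires no assumption on the signal. The result follows from a dimension-free theorem on linear images of independent random variables. For symmetric non-Gaussian densities with tails of order $x^\alpha e^{-\theta x^\beta}$, the order $\ln\ln N$ is shown to be optimal. In the same model, thresholding of the converted coefficients has the Gaussian risk up to $O(1/N)$, and a risk estimate for soft thresholding is strongly consistent and asymptotically normal for every positive Lipschitz exponent.

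*Keywords:* thresholding, non-Gaussian noise, Gaussian approximation in high dimension, comparison of experiments, mean-square risk estimate.

## 1. INTRODUCTION

An orthogonal transform takes Gaussian white noise to Gaussian white noise. Much of the theory of wavelet thresholding, including unbiased risk estimation and the adaptive choice of thresholds, rests on this fact [1–3]. Shestakov [4] extended the limit theorems for the risk estimate to noise with tails of order $x^\alpha e^{-\theta x^\beta}$. His central limit theorem concerns the universal threshold and signals with a Lipschitz exponent above $1/2$, and it assumes that the wavelet coefficients of the noise are independent. When it is the sampling errors that are independent and non-Gaussian, this assumption fails by the Darmois–Skitovich theorem [5]. It is natural to ask whether the Gaussian model itself, and with it every Gaussian procedure, can be recovered from such data.

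Several partial answers are known. Under moment conditions, suitable nonrandom thresholds attain the Gaussian minimax performance [6, 7]. Unbiased risk estimates exist for infinitely divisible noise [8], and bounds on the bias of Stein's estimate are given in [9]. The asymptotic equivalence theorem of Grama and Nussbaum [10] covers all procedures at once, but it needs a regular error density and smoothness above $1/2$. The ordinary central limit theorem for $d$ linear forms in $N$ variables can fail once $d$ exceeds $\sqrt N$ (see [11] for this barrier). Couplings such as that of [12] depend on the unobserved errors, so the statistician cannot carry them out. Closest to our approach is the work of Lou, Bresler, and Pananjady [13], who convert Laplace, Erlang, and uniform location models into nearly Gaussian ones by randomization. For $N$ samples, their bounds require the variance to grow like $\ln N$ or faster.

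In this paper we show that no asymptotic increase of the variance is needed. Suppose that $d$ orthonormal linear forms are spread evenly over $N$ independent errors with stretched-exponential tails, and that $d\leqslant N/(\ln N)^b$ for a suitable $b$. Then adding an independent vector with vanishing covariance makes these forms jointly Gaussian, up to a polynomially small error in total variation. Exact normality is excluded by Cramér's theorem; see [5] and, for its stability, [14]. We apply the result to wavelets, prove that a power of $\ln N$ must be lost in the dimension, and derive limit theorems for the risk estimate.

The error distribution is assumed known throughout. The law of the added vector is defined by a differential equation in $d$ variables, and we make no claim about the cost of sampling from it. The variance obtained is that of the errors, whereas [10] attains the inverse Fisher information for smooth signals.

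## 2. WAVELET COEFFICIENTS IN A MODEL WITH INDEPENDENT ERRORS

Let $N=2^J$, and let the observations be

$$X_i=f(i/N)+W_i,\qquad i=1,\dots,N.$$

In Sections 4 and 5 the $W_i$ are independent with a common symmetric density $h$ that has the tails considered in [4]:

$$h(x)\asymp x^\alpha e^{-\theta x^\beta}\quad\text{as }x\to\infty,\qquad \alpha\in\mathbf R,\quad \theta>0,\quad \beta>0. \tag{1}$$

We write $\sigma^2$ and $\vartheta^2$ for the variances of $W_i$ and $W_i^2$. Smoothness of $h$ is not required.

Consider the periodized orthogonal discrete wavelet transform generated by a bounded, compactly supported orthonormal scaling function $\varphi$ with filter length $\ell$. Denote the coefficients of the observations by $Y_{j,k}$ and those of the signal by $\mu_{j,k}$. We discard the $r<J$ finest levels $j=J-r,\dots,J-1$. The remaining $d=2^{J-r}$ coefficients, including the scaling coefficient, form a vector

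$$Y=\mu+AW,\qquad AA^\top=I_d .$$

Let $u_1,\dots,u_N\in\mathbf R^d$ be the columns of $A$. Then $|u_i|^2$ is the $i$th diagonal entry of the projection onto the span of the discrete scaling vectors of level $J-r$. Before periodization, these vectors are shifts of the sequence $\int\varphi(x)2^{r/2}\varphi(2^rx-i)\,dx=O(2^{-r/2})$, and at most $\ell$ of them are nonzero at a given point. Hence

$$\max_i|u_i|^2\leqslant C_\varphi 2^{-r}. \tag{2}$$

We write $\mathrm{TV}$ for the total variation distance and $\mathcal N(0,\Sigma)$ for a centered normal law. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. GAUSSIANIZATION OF LINEAR IMAGES OF THE NOISE

In this section $A$ is any $d\times N$ matrix whose columns satisfy

$$\sum_{i=1}^N u_iu_i^\top\leqslant I_d,\qquad \max_i|u_i|^2\leqslant\rho,\qquad 0<\rho\leqslant1. \tag{3}$$

The errors need not be identically distributed or have densities.

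**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $A$ satisfy (3), and let $W_1,\dots,W_N$ be independent with zero means and variances at most $1$. Put $m=3$; if all third moments vanish, one may put $m=4$. Suppose that an even integer $p\geqslant4$ and numbers $a,K>0$ satisfy*

$$\max_i\mathbf E(1+|W_i|)^me^{2a|W_i|}\leqslant K,\qquad Ka\ln^2p\leqslant c. \tag{4}$$

*Then for every*

$$\eta\geqslant Cp\left(\rho a^{-2}+Ka^{m-2}\ln^{m+1}p\right) \tag{5}$$

*there is a random vector $\xi$, independent of $W$, such that*

$$\mathrm{TV}\big(AW+\xi,\ \mathcal N(0,(1+\eta)I_d)\big)\leqslant CNe^{-p}.$$

The proof deforms Gaussian errors continuously into the given ones and changes the law of $\xi$ so as to compensate. Lemma 1 shows that the compensation can be written as jumps along the vectors $u_i$ with *signed* intensities, much as for quasi-infinitely divisible laws [15]. Such jumps do not preserve positivity. Lemma 2, the main step, shows that a weak diffusion allows them to be imitated by probability densities.

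For a signed measure or function $\lambda$ on $\mathbf R$, let $\|\lambda\|$ be its total variation norm, and put

$$\|\lambda\|_a=\int e^{2a|t|}\,|\lambda|(dt).$$

Both norms are submultiplicative under convolution. We denote by $\delta$ the unit mass at zero and by $\lambda^{(i)}$ the image of $\lambda$ under the map $t\mapsto tu_i$.

**Lemma 1.** *Under the conditions of Theorem 1, let $\nu_1$ be the law of one of the $W_i$. Let $\nu_0$ be the centered normal law with the same variance, and put $\nu_\tau=(1-\tau)\nu_0+\tau\nu_1$. There are signed measures $\Lambda_\tau$, $0\leqslant\tau\leqslant1$, of total mass zero and continuous in $\tau$ in the norm $\|\cdot\|_a$, such that*

$$\|\Lambda_\tau\|_a\leqslant CKa^m\ln^{m+1}p, \tag{6}$$

$$\big\|(\nu_1-\nu_0+\nu_\tau*\Lambda_\tau)*\mathcal N(0,2p/a^2)\big\|\leqslant Ce^{-p}. \tag{7}$$

**Proof.** Put $\chi(z)=1-\exp(-p/\cosh(z/4))$. If $z=x+iy$ and $|y|\leqslant4$, then $\operatorname{Re}\cosh(z/4)\geqslant e^{|x|/4}/4$. Since $|1-e^{-w}|\leqslant\min(2,|w|)$ for $\operatorname{Re}w\geqslant0$, in this strip we have

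$$|\chi(z)|\leqslant\min\big(2,\,4pe^{-|x|/4}\big).$$

Let $\kappa$ be the real function with Fourier transform $\chi(\omega/a)$. Moving the contour of the inversion integral to the boundary of the strip shows that the $n$th derivative of $\kappa$ is bounded by $Ca^{n+1}e^{-4a|t|}\ln^{n+1}p$ for $n\leqslant4$. Thus

$$\|\partial^n\kappa\|_a\leqslant Ca^n\ln^{n+1}p .$$

By (4), $K\geqslant1$ and $a\leqslant1$, so $\nu_0$ satisfies the moment bound in (4) with an absolute constant. The moments of $\nu_0$ and $\nu_1$ agree up to order $m-1$. Taylor's formula with integral remainder therefore gives

$$\|\kappa*(\nu_1-\nu_0)\|_a\leqslant CKa^m\ln^{m+1}p,\qquad \|\kappa*(\delta-\nu_\tau)\|_a\leqslant CKa\ln^2p\leqslant\tfrac12,$$

provided that $c$ in (4) is small enough. Define

$$S_\tau=\sum_{n\geqslant0}\big(\kappa*(\delta-\nu_\tau)\big)^{*n},\qquad \Lambda_\tau=-(\nu_1-\nu_0)*\kappa*S_\tau .$$

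Then $\|S_\tau\|_a\leqslant2$. The measures $\Lambda_\tau$ have mass zero, depend continuously on $\tau$, and satisfy (6). From $(\delta-\kappa+\kappa*\nu_\tau)*S_\tau=\delta$ we obtain

$$\nu_1-\nu_0+\nu_\tau*\Lambda_\tau=(\nu_1-\nu_0)*S_\tau*(\delta-\kappa).$$

The left side of (7) is thus at most $4\|(\delta-\kappa)*\mathcal N(0,2p/a^2)\|$. The Fourier transform of the last convolution is $\Psi(\omega/a)$, where

$$\Psi(x)=\exp\big(-p/\cosh(x/4)-px^2\big)\leqslant e^{-p-px^2/2},\qquad |\Psi'(x)|\leqslant3p|x|\Psi(x).$$

By the Cauchy–Schwarz inequality and Plancherel's theorem, the inverse transform has $L^1$ norm at most $C(\|\Psi\|_2\|\Psi'\|_2)^{1/2}\leqslant Ce^{-p}$. This proves (7). ∎

To avoid questions of growth at infinity, we work on a torus $\mathbf T=\mathbf R^d/L\mathbf Z^d$. Measures on $\mathbf R^d$ act on functions on $\mathbf T$ by convolution.

**Lemma 2.** *Let (3) hold, let $p\geqslant4$ be even, and let $a,L>0$. Let $\Lambda_{i,\tau}$, $1\leqslant i\leqslant N$, $0\leqslant\tau\leqslant1$, be signed measures of total mass zero, continuous in $\tau$ in the norm $\|\cdot\|_a$, with $\|\Lambda_{i,\tau}\|_a\leqslant B$. Put*

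$$v=22\,p\,a^{-2}\max(B,\rho).$$

*There is a continuously differentiable path $\tau\mapsto q_\tau\in C^3(\mathbf T)$ of positive probability densities such that $q_0$ is the periodized density of $\mathcal N(0,vI_d)$ and*

$$\Big\|\partial_\tau q_\tau-\frac v2\Delta q_\tau-\sum_{i=1}^N\Lambda_{i,\tau}^{(i)}*q_\tau\Big\|_{L^1(\mathbf T)}\leqslant6NBe^{-p},\qquad 0\leqslant\tau\leqslant1. \tag{8}$$

**Proof.** We restrict the mass carried by a jump when the density becomes small along its path. The device resembles the flux limiters of numerical analysis [16]. It is chosen so that the moments of the score cannot increase, and these moments then show that the restriction is almost never active.

*Step 1: a nonlinear equation.* Fix a smooth concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, $\psi(z)\leqslant2z$, and $\psi(z)=1$ for $z\geqslant1$. For a positive function $q$ on $\mathbf T$, define

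$$\frac1{H_{i,t}(x)}=\frac12\int_0^1\frac{dy}{q(x+ytu_i)}+\frac1{2q(x+tu_i)},\qquad \Theta_{i,t}(x)=q(x)\,\psi\!\left(\frac{e^{1+a|t|}H_{i,t}(x)}{q(x)}\right).$$

Then

$$0<\Theta_{i,t}(x)\leqslant q(x),\qquad \Theta_{i,t}(x)\leqslant2e^{1+a|t|}H_{i,t}(x)\leqslant4e^{1+a|t|}q(x+tu_i). \tag{9}$$

Consider the following equation with initial value $q_0$:

$$\partial_\tau q=\frac v2\Delta q+\mathcal D_\tau(q),\qquad \mathcal D_\tau(q)(x)=\sum_{i=1}^N\int\big[\Theta_{i,t}(x-tu_i)-\Theta_{i,t}(x)\big]\Lambda_{i,\tau}(dt). \tag{10}$$

On each set $\{q\geqslant\varepsilon,\ \|q\|_{C^n}\leqslant1/\varepsilon\}$, the map $q\mapsto\Theta_{i,t}$ is bounded and Lipschitz in $C^n(\mathbf T)$. This holds uniformly in $t$, because on such a set $\Theta_{i,t}=q$ for all large $|t|$. Hence $\mathcal D_\tau$ has the same properties and is continuous in $\tau$. Picard iteration in Duhamel's formula gives a positive local solution, continuous in $C^5$ and continuously differentiable in $C^3$.

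By (9), $|\mathcal D_\tau(q)|\leqslant12NBq$ pointwise. The maximum principle gives

$$e^{-12NB\tau}\min q_0\leqslant q_\tau\leqslant e^{12NB\tau}\max q_0 .$$

The heat semigroup at time $\tau\leqslant1$ maps $C^n$ into $C^{n+1}$ with norm $O(\tau^{-1/2})$. Duhamel's formula therefore bounds the norms of $q_\tau$ in $C^1,\dots,C^5$ successively, and the solution extends to $[0,1]$. These bounds are used only for existence. Since $\int\mathcal D_\tau(q)\,dx=0$, every $q_\tau$ is a probability density.

*Step 2: the moments of the score do not increase.* Fix $w\in\mathbf R^d$, write $\partial_w=\langle w,\nabla\rangle$, and put

$$g=\partial_w\ln q,\qquad G=|g|^{p/2}\operatorname{sign}g,\qquad \mathcal E(\tau)=\int_{\mathbf T}qg^p\,dx .$$

Differentiation gives

$$\mathcal E'(\tau)=\int\big[pg^{p-1}\,\partial_w\partial_\tau q-(p-1)g^p\,\partial_\tau q\big]dx. \tag{11}$$

We substitute (10) into (11). After integration by parts, the Laplacian contributes

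$$-\frac v2\,p(p-1)\int qg^{p-2}|\nabla g|^2dx=-\frac{2v(p-1)}p\int q|\nabla G|^2dx\leqslant-v\int q|\nabla G|^2dx. \tag{12}$$

Now fix $i$ and $t$, omit them as subscripts, and put $b=\partial_w\ln\Theta$. After a shift of the variable, the contribution of $\Theta(\cdot-tu)-\Theta$ to (11) is

$$\int_{\mathbf T}\Theta(x)\left[p(p-1)\int_{g(x)}^{g(x+tu)}z^{p-2}\big(b(x)-z\big)\,dz\right]dx. \tag{13}$$

Let $g_-$ and $g_+$ be the minimum and maximum of $g$ on the segment $[x,x+tu]$, and let $G_\pm$ be the corresponding values of $G$. By the definition of $H$, the derivative $\partial_w\ln H(x)$ is a weighted average of values of $g$ on this segment. Since $0\leqslant z\psi'(z)\leqslant\psi(z)$, the number $b(x)$ is a convex combination of $g(x)$ and $\partial_w\ln H(x)$. Thus $b(x)\in[g_-,g_+]$, and the bracket in (13) is at most

$$p\,(g_+-g_-)(g_+^{p-1}-g_-^{p-1})\leqslant2p\,(G_+-G_-)^2$$

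in absolute value. The last inequality is a comparison of Stroock–Varopoulos type (cf. [17]). If $g_-$ and $g_+$ have the same sign, it follows from $yz^{p-1}+y^{p-1}z\geqslant2(yz)^{p/2}$ for $y,z\geqslant0$. If they have opposite signs, it follows from $(y+z)(y^{p-1}+z^{p-1})\leqslant2(y^p+z^p)$.

By the Cauchy–Schwarz inequality,

$$(G_+-G_-)^2\leqslant t^2\left(\int_0^1|\partial_uG|(x+ytu)\,dy\right)^2\leqslant\frac{2t^2}{H(x)}\int_0^1\big(q\,(\partial_uG)^2\big)(x+ytu)\,dy .$$

When this is multiplied by $\Theta(x)$, the factor $H(x)$ cancels by (9). Integrating over $x$ and using $z^2\leqslant e^z$ for $z\geqslant0$, we bound the absolute value of (13) by

$$8p\,t^2e^{1+a|t|}\int q(\partial_uG)^2dx\leqslant22\,pa^{-2}e^{2a|t|}\int q(\partial_uG)^2dx .$$

We integrate against $|\Lambda_{i,\tau}|(dt)$ and sum over $i$. By (3), $\sum_i(\partial_{u_i}G)^2\leqslant|\nabla G|^2$, so no factor depending on $N$ or $d$ appears. Together with (12), this gives

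$$\mathcal E'(\tau)\leqslant(22pa^{-2}B-v)\int q|\nabla G|^2dx\leqslant0 .$$

Take $w=u_i$ and denote the corresponding score by $g_i$. At $\tau=0$ it is a conditional expectation of the score of $\mathcal N(0,vI_d)$ in the direction $u_i$, which is normal with variance at most $\rho/v$. Jensen's inequality gives $\mathcal E(0)\leqslant(p\rho/v)^{p/2}\leqslant a^pe^{-p}$. Therefore

$$\int q_\tau\,(g_i/a)^p\,dx\leqslant e^{-p}\qquad\text{for all }i\text{ and }\tau. \tag{14}$$

*Step 3: the restriction is rarely active.* Suppose that $\Theta_{i,t}(x)\ne q(x)$. Then $H_{i,t}(x)<e^{-1-a|t|}q(x)$, so there is a first $y_*\in(0,1]$ at which $q(x+y_*tu_i)=e^{-1-a|t|}q(x)$. Since $|z|\leqslant1+z^p$,

$$1+a|t|\leqslant|t|\int_0^{y_*}|g_i|(x+ytu_i)\,dy\leqslant a|t|+a|t|\int_0^{y_*}(g_i/a)^p(x+ytu_i)\,dy .$$

For $y\leqslant y_*$ we also have $q(x)\leqslant e^{1+a|t|}q(x+ytu_i)$. It follows that

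$$q(x)\leqslant a|t|e^{1+a|t|}\int_0^1\big(q\,(g_i/a)^p\big)(x+ytu_i)\,dy .$$

Integrating over all such $x$ and using (9) and (14), we obtain

$$\|q-\Theta_{i,t}\|_{L^1(\mathbf T)}\leqslant e^{1+2a|t|}e^{-p}.$$

Because $\Lambda_{i,\tau}$ has mass zero, replacing $\Theta_{i,t}$ by $q$ turns $\mathcal D_\tau(q)$ into $\sum_i\Lambda^{(i)}_{i,\tau}*q$. The replacement costs at most $2eNBe^{-p}$ in $L^1(\mathbf T)$, which proves (8). ∎

**Proof of Theorem 1.** Apply Lemma 1 to each $W_i$ to obtain $\nu_{i,\tau}$ and $\Lambda_{i,\tau}$. Then apply Lemma 2 with $B=CKa^m\ln^{m+1}p$. By (4), $B$ is bounded by an absolute constant. By (5), we may assume that $\eta\geqslant3v$.

Let $P_\tau$ be the convolution of the probability measures $\nu_{i,\tau}^{(i)}$, $i=1,\dots,N$, and let $P_\tau^{-i}$ be this convolution without its $i$th factor. Put

$$\Gamma_\tau=\mathcal N(0,(2-\tau)vI_d),\qquad F_\tau=P_\tau*\Gamma_\tau*q_\tau .$$

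Then $F_0$ is the periodized density of a vector $Z_0\sim\mathcal N(0,\Sigma+3vI_d)$, where $\Sigma=\operatorname{Cov}(AW)\leqslant I_d$. Let $\zeta$ be independent of $W$ and have density $\Gamma_1*q_1$ on the cube $[-L/2,L/2)^d$. Then $F_1$ is the density of $AW+\zeta$ modulo $L\mathbf Z^d$.

Denote the function inside the norm in (8) by $\varepsilon_\tau$. When $F_\tau$ is differentiated, the Laplacian terms cancel, and

$$\partial_\tau F_\tau=P_\tau*\Gamma_\tau*\varepsilon_\tau+\sum_{i=1}^NP_\tau^{-i}*\big(\nu_{i,1}-\nu_{i,0}+\nu_{i,\tau}*\Lambda_{i,\tau}\big)^{(i)}*\Gamma_\tau*q_\tau .$$

Since $2pa^{-2}u_iu_i^\top\leqslant vI_d$, the law $\Gamma_\tau$ is the convolution of $\mathcal N(0,2p/a^2)^{(i)}$ with another normal law. Hence (7) and (8) give

$$\|F_1-F_0\|_{L^1(\mathbf T)}\leqslant CNe^{-p},$$

with $C$ independent of $L$.

It remains to return to $\mathbf R^d$. Let $D\subset[-L/4,L/4]^d$ be a Borel set. If $\|AW\|_\infty<L/4$ and $AW+\zeta\in D+L\mathbf Z^d$, then $AW+\zeta\in D$. Therefore

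$$\mathrm{TV}(AW+\zeta,Z_0)\leqslant CNe^{-p}+\mathbf P(\|AW\|_\infty\geqslant L/4)+\mathbf P(\|Z_0\|_\infty>L/4).$$

Choose $L$ so that the two probabilities sum to at most $Ne^{-p}$. Finally, let $\xi$ be the sum of $\zeta$ and an independent centered normal vector with covariance $(1+\eta-3v)I_d-\Sigma\geqslant0$. ∎

**Corollary.** *Let $A$ satisfy (3), and let $N\geqslant16$. Let $W_i$ be independent with zero means and variances at most $\sigma^2$, and suppose that $\mathbf P(|W_i|>x)\leqslant C_0e^{-\theta x^\beta}$ for $x\geqslant0$. For every $M>0$ there is a constant $C=C(M,\sigma,C_0,\theta,\beta)$ such that, if*

$$\eta\geqslant C\left(\rho^{1/3}\ln N\,(\ln\ln N)^4+\rho\,(\ln N)^{2/\beta-1}\right), \tag{15}$$

*then some $\xi$ independent of $W$ satisfies*

$$\mathrm{TV}\big(AW+\xi,\ \mathcal N(0,(1+\eta)\sigma^2I_d)\big)\leqslant N^{-M}.$$

*If the $W_i$ are symmetric, $\rho^{1/3}$ in (15) can be replaced by $\rho^{1/2}$.*

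**Proof.** We may assume that $\sigma=1$. The case $\beta>1$ reduces to $\beta=1$, where the first term in (15) dominates the second, so let $\beta\leqslant1$. Take $m=3$ in general and $m=4$ in the symmetric case. Take an even $p\asymp\ln N$ for which $Ne^{-p}$ is a sufficiently small multiple of $N^{-M}$. Put

$$W_i'=W_i\mathbf 1\big(|W_i|\leqslant(p/\theta)^{1/\beta}\big),\qquad a=c_1\min\big(\rho^{1/m}\ln^{-2}p,\ p^{1-1/\beta}\big).$$

Then $\mathbf P(W\ne W')\leqslant C_0Ne^{-p}$. For small $c_1$ we have $2a|W_i'|\leqslant\theta|W_i|^\beta/2$. Hence the variables $W_i'-\mathbf EW_i'$ satisfy the first condition in (4), with $K$ depending only on $C_0,\theta,\beta$. Decreasing $c_1$ gives the second condition. With these choices (15) implies (5). Apply Theorem 1 and absorb the constant vector $A\,\mathbf EW'$ into $\xi$. ∎

For evenly spread forms, $\rho\asymp d/N$, so $\eta$ can tend to zero with $d$ as large as $N/(\ln N)^b$. No locality or sparsity of $A$ is used. For example, the corollary applies to the standardized least-squares estimator in any linear regression whose leverages are at most $\rho$.

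## 4. THE NUMBER OF LEVELS THAT CAN BE MADE GAUSSIAN

We return to the model of Section 2 and let $r$ depend on $J$.

**Theorem 2.** *Let the errors have a symmetric density satisfying (1).*

*(i) Suppose that*

$$\frac{2^r}{J^2\ln^8J+J^{2/\beta-1}}\to\infty. \tag{16}$$

*Then for every $M>0$ there are numbers $s=s_J\to\sigma$ and random vectors $\xi$ independent of $W$ such that, for all large $J$,*

$$\mathrm{TV}\big(AW+\xi,\ \mathcal N(0,s^2I_d)\big)\leqslant N^{-M}. \tag{17}$$

*Moreover, $|\xi|\leqslant N$, and $\mathbf E\xi\xi^\top\to0$ in operator norm.*

*(ii) Suppose that $h$ is not Gaussian and that*

$$\frac{2^r}{J+J^{2/\beta-1}}\to0. \tag{18}$$

*Then the distance in (17) tends to $1$ for every bounded sequence $s_J$ and every choice of $\xi$ independent of $W$.*

**Proof.** (i) We may assume that $M\geqslant12$. By (1), the tail condition of the corollary holds with $\theta/2$ in place of $\theta$. Apply its symmetric case with $M+1$ in place of $M$. By (2) and (16), we can take $\eta\to0$ and put $s^2=(1+\eta)\sigma^2$.

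Both $|AW|$ and the norm of an $\mathcal N(0,s^2I_d)$ vector exceed $N/2$ with probability smaller than any power of $1/N$. Hence $\mathbf P(|\xi|>N)\leqslant2N^{-M-1}$ for large $J$, and (17) holds after $\xi$ is replaced by zero on this event.

For any random vectors $U,U'$ and any function $\Psi$, a maximal coupling and the Cauchy–Schwarz inequality give

$$|\mathbf E\Psi(U)-\mathbf E\Psi(U')|\leqslant\mathrm{TV}(U,U')^{1/2}\Big[\big(\mathbf E\Psi^2(U)\big)^{1/2}+\big(\mathbf E\Psi^2(U')\big)^{1/2}\Big]. \tag{19}$$

Applying this to squares of linear forms, we get $\sigma^2I_d+\mathbf E\xi\xi^\top=s^2I_d+O(N^{2-M/2})$ in operator norm. This proves (i).

(ii) The discrete wavelets of level $J-r-1$ are shifts of one another by multiples of $2^{r+1}$, and their supports have length at most $\ell2^{r+1}$. We can thus select $n=\lfloor2^{J-r-1}/\ell\rfloor=N^{1-o(1)}$ of them with disjoint supports. The corresponding coordinates $V_1,\dots,V_n$ of $AW$ are independent copies of $\sum_lc_lW_l$, where

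$$\sum_lc_l^2=1,\qquad c_*=\max_l|c_l|\geqslant(\ell2^{r+1})^{-1/2}.$$

By conditioning on $\xi$, it suffices to find sets $D_n\subset\mathbf R^n$ whose $\mathcal N(0,s^2I_n)$ measure tends to $1$, while $\sup_x\mathbf P(x+V\in D_n)\to0$.

Let $\beta\leqslant1$. Take $D_n=[-t\sqrt J,t\sqrt J]^n$, with a constant $t$ so large that the Gaussian measure of $D_n$ tends to $1$. By (18), $\sqrt J/c_*=o(J^{1/\beta})$. By symmetry and (1), for every $x_k$,

$$\mathbf P\big(|x_k+V_k|>t\sqrt J\big)\geqslant\tfrac12\mathbf P\big(c_*W_1>t\sqrt J\big)=n^{-o(1)}.$$

Hence $\mathbf P(x+V\in D_n)\leqslant(1-n^{-o(1)})^n\to0$ uniformly in $x$.

Let $\beta>1$. Then $\mathcal M(z)=\mathbf Ee^{zW_1}$ is entire of finite order. If it had no zeros, it would be the exponential of a polynomial by Hadamard's theorem, and $h$ would be Gaussian by Marcinkiewicz's theorem [5]. Let $z_0$ be a zero, and put $z=z_0/c_*$ and $\lambda=\operatorname{Re}z$. Since $\mathcal M$ is even, $\mathbf Ee^{zV_1}=0$. By (18), $|z|^2=o(\ln n)$. On the real interval $|t|\leqslant2|z_0|$ we have $\mathcal M(t)\leqslant e^{Ct^2}$, so

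$$\mathbf Ee^{\pm2\lambda V_1}\leqslant e^{4C\lambda^2}=n^{o(1)}.$$

Define

$$S(y)=\sum_{k=1}^ne^{zy_k},\qquad Q(y)=\sum_{k=1}^ne^{2\lambda y_k},\qquad D_n=\{y:\ |S(y)|^2\geqslant n^{1/2}Q(y)\}.$$

Under the Gaussian law, $|\mathbf ES|=n^{1+o(1)}$ and $\mathbf E|S-\mathbf ES|^2\leqslant\mathbf EQ=n^{1+o(1)}$. The measure of $D_n$ therefore tends to $1$. On the other hand, independence and Jensen's inequality give, respectively,

$$\mathbf E|S(x+V)|^2=Q(x)\,\mathbf Ee^{2\lambda V_1},\qquad \mathbf E\frac1{Q(x+V)}\leqslant\frac{\mathbf Ee^{-2\lambda V_1}}{Q(x)}.$$

By the Cauchy–Schwarz and Markov inequalities, $\mathbf P(x+V\in D_n)\leqslant n^{-1/4+o(1)}$ uniformly in $x$. ∎

Thus, for every non-Gaussian density in the class (1), the number of levels that must be discarded has the exact order $\ln\ln N$. For $\beta<2/3$, conditions (16) and (18) meet, and the critical number of retained coefficients is $N/(\ln N)^{2/\beta-1}$. For $\beta\geqslant2/3$ a gap remains between the two conditions, and we do not determine the critical number.

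**Remark 1.** A non-Gaussian correction is essential. Suppose that the fourth cumulant of $h$ is nonzero. Since $\sum c_l^4\geqslant(\ell2^{r+1})^{-1}$, the fourth cumulant of $V_1$ is at least $c2^{-r}$ in absolute value. Adding Gaussian white noise of bounded variance does not change it, and the sample cumulant estimates it with error $O_P(n^{-1/2})$. With such a correction, or with none, the distance in (17) tends to $1$ as soon as $d/N^{2/3}\to\infty$.

**Remark 2.** The power $\rho^{1/2}$ in the corollary cannot be improved. Suppose that the fourth cumulant of $h$ is positive and that (17) holds with $M=12$ and bounded $s$. Truncate $\xi$ as above, and let $\xi_1$ be the coordinate added to $V_1$. By (19), $\xi_1$ has variance $s^2-\sigma^2+O(N^{-2})$ and fourth cumulant at most $-c2^{-r}+O(N^{-2})$. A fourth cumulant is never less than $-2$ times the squared variance. Hence $s^2-\sigma^2\geqslant c2^{-r/2}$ for large $J$.

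## 5. THE RISK OF THRESHOLDING AND ITS ESTIMATE

Let (16) hold, and take $s$ and $\xi$ from Theorem 2 with $M=12$. The law of $\xi$ does not depend on the signal, so

$$Z=Y+\xi$$

is a randomized statistic. For every signal, its law is within $N^{-12}$ of $\mathcal N(\mu,s^2I_d)$. Any test or confidence set for the Gaussian sequence model therefore keeps its error probabilities up to $N^{-12}$ when applied to $Z$.

We estimate the retained coefficients by thresholding $Z_{j,k}$ at levels $T_{j,k}$, and the discarded ones by zero. Let $R$ be the mean-square risk, summed over all $N$ coefficients. Let $R_G$ be the risk of the same rule when $Z$ has exactly the law $\mathcal N(\mu,s^2I_d)$. Write $\sum'$ for sums over the retained coefficients and $\sum''$ for sums over the discarded ones. For soft thresholding, define

$$\hat R=\sum\nolimits'F[Z_{j,k},T_{j,k}]+\sum\nolimits''(Y_{j,k}^2-\sigma^2),$$

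where, as in [2, 4],

$$F[z,T]=(z^2-s^2)\mathbf 1(|z|\leqslant T)+(s^2+T^2)\mathbf 1(|z|>T).$$

**Theorem 3.** *Let the errors have a symmetric density satisfying (1), and let (16) hold.*

*(i) For hard or soft thresholding with any measurable thresholds $T_{j,k}(Z)\in[0,N]$, we have $R-R_G=O(1/N)$, uniformly over all signals and thresholds.*

*(ii) For soft thresholding with nonrandom thresholds $0\leqslant T_{j,k}\leqslant C\sqrt J$, we have $\mathbf E\hat R-R=O(1/N)$ uniformly over all signals. If $\sum''\mu_{j,k}^2=O(N)$, then for every $\lambda>1/2$*

$$\frac{\hat R-R}{N^\lambda}\to0\quad\text{almost surely as }J\to\infty. \tag{20}$$

*If $\sum''\mu_{j,k}^2=o(N)$, then*

$$\frac{\hat R-R}{\sqrt{\vartheta^2N}}\ \Longrightarrow\ \mathcal N(0,1). \tag{21}$$

**Proof.** Thresholding moves each coefficient by at most $N$. The loss on the retained coefficients is thus at most $2|Z-\mu|^2+2N^3$, and its $L^2$ norm is $O(N^3)$ in both models. The loss on the discarded coefficients is the same constant in both models. Statement (i) follows from (17) and (19).

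For (ii), put $\hat R_1=\sum'F[Z_{j,k},T_{j,k}]$. Each term is $O(J)$. In the Gaussian model the terms are independent, so $\hat R_1$ has variance $O(dJ^2)$, which is $o(N)$ by (16). By Stein's identity [3], its Gaussian mean is the Gaussian risk on the retained coefficients. By (17), the actual mean and variance of $\hat R_1$ differ from these values by $O(1/N)$. Since $\mathbf E(Y_{j,k}^2-\sigma^2)=\mu_{j,k}^2$, statement (i) gives $\mathbf E\hat R-R=O(1/N)$.

By the orthogonality of the transform,

$$\hat R-\mathbf E\hat R=\sum_{i=1}^N(W_i^2-\sigma^2)+(\hat R_1-\mathbf E\hat R_1)-\big(|AW|^2-d\sigma^2\big)+2\sum\nolimits''\mu_{j,k}(Y_{j,k}-\mu_{j,k}).$$

The first term has variance $\vartheta^2N$ and obeys the classical central limit theorem. The second has variance $o(N)$. The third is a centered quadratic form in independent variables, with variance at most $C\operatorname{tr}\big((A^\top A)^2\big)=Cd=o(N)$. The last has variance $4\sigma^2\sum''\mu_{j,k}^2$. This proves (21).

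If $\sum''\mu_{j,k}^2=O(N)$, the same bounds give $\mathbf E(\hat R-R)^2=O(N)$. Since $\sum_J2^{J(1-2\lambda)}<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma yield (20). ∎

The condition for (20) holds for every bounded signal. Suppose next that the coefficients satisfy the Lipschitz bound used in [4],

$$|\mu_{j,k}|\leqslant C_f2^{J/2}2^{-j(\gamma+1/2)},$$

with any $\gamma>0$, and choose $r=O(\ln J)$ satisfying (16). Then

$$\sum\nolimits''\mu_{j,k}^2\leqslant CNd^{-2\gamma}=N^{1-2\gamma+o(1)}=o\big(N^{1/(2\gamma+1)}\big).$$

Hence (21) holds for every positive Lipschitz exponent. The contribution of the discarded levels is also negligible in comparison with $N^{1/(2\gamma+1)}$, the order of the Gaussian minimax risk for this class.
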